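# A SHORT PROOF OF THE DESCRIPTION OF ADDITIVE PARTITION ENTROPIES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Sobieszek's description of **additive partition entropies**. As in the original theorem, the probability is finitely additive with the Darboux property, and no regularity is required of the entropy. The proof uses no cocycle equation.

*AMS 2000 subject classifications:* Primary 94A17; secondary 60A10.
*Keywords and phrases:* additive entropy, partition entropy, independence, information function.

**1. Introduction.** Paszkiewicz and Sobieszek [4] described the continuous functions of finite partitions that are additive on independent partitions. Sobieszek [5] then obtained the description without continuity (Theorem 1 below). His proof, the only one we know of, has three stages. The first, taken from Section 3 of [4], constructs a quantity $\Delta(V,W,\lambda)$ for all sets $V,W$ of equal measure and proves an additivity identity of each of three kinds. The second derives a set function from $\Delta$ by solving a 2-cocycle equation on subsets of convex cones, a variant of a theorem of Erdős [2]. The third passes from this set function to the theorem as in the continuous case.

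We neither construct $\Delta$ nor solve the cocycle equation. By linear algebra, the theorem reduces to a statement about finitely many partitions. We cut these into cells and move the cells only by transpositions with fixed base cells. Different transpositions of this kind cannot cancel one another's effect, so it is enough to study a single exchange of two disjoint sets.

The function $L$, the treatment of null sets and the exchange operation come from [4]. Our Lemma 2 is a form of Propositions 3 and 4(4) there. We prove it in full, using the idea from [4] of cancelling a ratio against an independent partition after subdividing the exchanged sets. Passing from positive real to positive integer solutions of a linear system is a familiar device in dissection problems, see [1] and [3]. What is new is the reduction of the theorem to Lemma 2.

**2. The results.** The setting is that of [4] and [5]. Let $P$ be a finitely additive probability on an algebra $\mathcal X$ of subsets of $\Omega$. We assume the *Darboux property*: if $A\in\mathcal X$ and $0<\theta<P(A)$, then $A$ has a subset in $\mathcal X$ of measure $\theta$. Thus a set can be cut into finitely many pieces of any prescribed measures with the right sum. All subsets of $\Omega$ below belong to $\mathcal X$, and logarithms are to base 2.

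Finite subalgebras of $\mathcal X$ are identified with finite partitions $\mathcal A=\langle A_1,\dots,A_n\rangle$ of $\Omega$. Empty members may be listed but are ignored, and the other members are the *atoms*. If $\mathcal A$ and $\mathcal B$ are independent, their common refinement is written $\mathcal A\cdot\mathcal B$. An *additive partition entropy* is a real function $I$ of partitions such that

$$I(\mathcal A\cdot\mathcal B)=I(\mathcal A)+I(\mathcal B).$$

An *additive entropy* is a symmetric real function $H$ of finite probability vectors such that $H(p\otimes q)=H(p)+H(q)$, where $p\otimes q=(p_jq_k)_{j,k}$. It yields the additive partition entropy $H_P(\mathcal A)=H(P(A_1),\dots,P(A_n))$. Let $\mathrm{End}(\mathbb R)$ be the space of $\mathbb Q$-linear maps $\mathbb R\to\mathbb R$.

**Example 1** ([5]). *If $\mathfrak m\colon\mathcal X\to\mathrm{End}(\mathbb R)$ is finitely additive and is zero on null sets, then*

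$$L_{\mathfrak m}(\mathcal A):=\sum_{j:\,P(A_j)>0}\mathfrak m(A_j)\Big(\log\frac1{P(A_j)}\Big)$$

*defines an additive partition entropy.*

Indeed, in $L_{\mathfrak m}(\mathcal A\cdot\mathcal B)$ each logarithm splits into two terms, and summing them separately gives $L_{\mathfrak m}(\mathcal A)$ and $L_{\mathfrak m}(\mathcal B)$.

**Theorem 1** (Sobieszek [5]). *Let $P$ be a finitely additive probability with the Darboux property. Every additive partition entropy has the form*

$$I=H_P+L_{\mathfrak m},$$

*where $H$ is an additive entropy and $\mathfrak m\colon\mathcal X\to\mathrm{End}(\mathbb R)$ is finitely additive and is zero on null sets.*

**Proof.** Let $S$ be the $\mathbb Q$-linear space of real simple functions on $\Omega$, identified when they agree off a null set. Put

$$L(\mathcal A):=\sum_{j:\,P(A_j)>0}\Big(\log\frac1{P(A_j)}\Big)1_{A_j}\in S.$$

Write $\mathcal A\sim\mathcal B$ if the non-null atoms of $\mathcal A$ and $\mathcal B$ can be matched so that matched atoms have equal measures. The theorem rests on the following statement.

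**Lemma 1.** *If $\mathcal A_i\sim\mathcal B_i$ for $1\le i\le n$, then*

$$\sum_i\big(L(\mathcal B_i)-L(\mathcal A_i)\big)=0\quad\Longrightarrow\quad\sum_i\big(I(\mathcal B_i)-I(\mathcal A_i)\big)=0.\tag{1}$$

Let us first deduce the theorem. The finite sums $\sum_i(L(\mathcal B_i)-L(\mathcal A_i))$ with $\mathcal A_i\sim\mathcal B_i$ form a subgroup $G$ of $S$. By Lemma 1, the rule

$$\Phi\Big(\sum_i\big(L(\mathcal B_i)-L(\mathcal A_i)\big)\Big):=\sum_i\big(I(\mathcal B_i)-I(\mathcal A_i)\big)$$

gives a well-defined additive map $G\to\mathbb R$. Extend it to the rational span of $G$ by $\Phi(g/k)=\Phi(g)/k$, and then to a $\mathbb Q$-linear map on $S$ by completing a basis. Set

$$\mathfrak m(A)(t):=\Phi(t1_A).$$

Then $\mathfrak m$ is as in Example 1 and $L_{\mathfrak m}=\Phi\circ L$. Hence the additive partition entropy $J:=I-L_{\mathfrak m}$ satisfies $J(\mathcal A)=J(\mathcal B)$ whenever $\mathcal A\sim\mathcal B$.

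For a probability vector $p$, choose $\mathcal A$ with $P(A_j)=p_j$ and put $H(p):=J(\mathcal A)$. The function $H$ is well defined and symmetric, and $J=H_P$. Cutting every $A_j$ in the proportions $q$ gives a partition $\mathcal B$ with measures $q$ that is independent of $\mathcal A$. Therefore $H(p\otimes q)=J(\mathcal A\cdot\mathcal B)=H(p)+H(q)$, as required.

To prove Lemma 1 we need the exchange operation. Let $V,W$ be disjoint sets with $P(V)=P(W)>0$. Denote by $\mathfrak A_{VW}$ the family of partitions $\mathcal A$ in which $V$ lies in an atom $A_V$ and $W$ lies in an atom $A_W$, possibly the same one. For such $\mathcal A$, let $T_{VW}\mathcal A$ be the partition in which $V$ and $W$ have changed places, and put

$$\lambda_{VW}(\mathcal A):=P(A_W)/P(A_V).$$

The exchange preserves the measure of each atom, so

$$L(T_{VW}\mathcal A)-L(\mathcal A)=\big(\log\lambda_{VW}(\mathcal A)\big)(1_W-1_V).\tag{2}$$

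**Proof of Lemma 1.** Let $D_1,\dots,D_s$ be the atoms of the common refinement of all the $\mathcal A_i$ and $\mathcal B_i$, numbered so that $P(D_1)>0$.

*Null atoms.* Let $Z$ be the union of the null sets among the $D_u$, and let $\mathcal N$ be the partition consisting of these sets and $\Omega\setminus Z$. It is independent of every partition. If $\mathcal A$ is one of the given partitions, form $\mathcal A'$ by moving $Z$ into the atom containing $D_1$. Then $\mathcal A'\cdot\mathcal N=\mathcal A\cdot\mathcal N$, so $I(\mathcal A')=I(\mathcal A)$. Also $L(\mathcal A')=L(\mathcal A)$ and $\mathcal A'\sim\mathcal A$. We may therefore assume that the vector $p=(P(D_1),\dots,P(D_s))$ is strictly positive.

*Cutting into cells.* Number the atoms $A_{ij}$ of $\mathcal A_i$ and $B_{ij}$ of $\mathcal B_i$ so that $P(A_{ij})=P(B_{ij})$. Then $p$ solves the homogeneous system

$$\sum_{u:\,D_u\subset A_{ij}}x_u=\sum_{u:\,D_u\subset B_{ij}}x_u\qquad\text{for all }i,j.\tag{3}$$

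Its coefficients are integers, so its space of real solutions has a basis of rational vectors. In the coordinates given by this basis, enclose $p$ in a box with rational vertices, small enough that all the vertices are strictly positive solutions. Writing $p$ as a convex combination of vertices and clearing denominators, we get

$$p=b_1x^{(1)}+\dots+b_rx^{(r)},$$

where each $b_k$ is a positive real and each $x^{(k)}$ is a solution of (3) in positive integers.

Now cut each $D_u$ into *cells*, taking for every $k$ exactly $x^{(k)}_u$ cells of measure $b_k$, to which we give the *colour* $k$. By (3), the sets $A_{ij}$ and $B_{ij}$ contain equally many cells of each colour. So for each $i$, some colour-preserving permutation of the cells carries $\mathcal A_i$ to $\mathcal B_i$.

*Separating the exchanges.* Choose one *base cell* of each colour. For any other cell $W$, let $W^*$ be the base cell of the same colour. Every colour-preserving permutation is a product of transpositions $(W^*\ W)$. Thus $\mathcal B_i$ is reached from $\mathcal A_i$ by a finite chain of exchanges $T_{W^*W}$, through partitions whose atoms are unions of cells. Replacing each pair $(\mathcal A_i,\mathcal B_i)$ by the successive pairs of its chain changes neither sum in (1). We may therefore assume that

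$$\mathcal B_i=T_{W_i^*W_i}\,\mathcal A_i$$

for every $i$, where $W_i$ is a non-base cell.

Fix a non-base cell $W$. By (2), the function $L(\mathcal B_i)-L(\mathcal A_i)$ vanishes on $W$ unless $W_i=W$. Since $P(W)>0$, evaluating the hypothesis of (1) on $W$ gives

$$\sum_{i:\,W_i=W}\log\lambda_{W^*W}(\mathcal A_i)=0.$$

By Lemma 2 below, the differences $I(\mathcal B_i)-I(\mathcal A_i)$ with $W_i=W$ add up to zero. Summing over $W$ proves (1). □

**Lemma 2.** *Let $V,W$ be disjoint with $P(V)=P(W)>0$. If $\mathcal A_1,\dots,\mathcal A_n\in\mathfrak A_{VW}$ and $\prod_i\lambda_{VW}(\mathcal A_i)=1$, then*

$$\sum_i\big(I(T_{VW}\mathcal A_i)-I(\mathcal A_i)\big)=0.$$

**Proof.** Write $T=T_{VW}$, $\lambda=\lambda_{VW}$ and $d(\mathcal A)=I(T\mathcal A)-I(\mathcal A)$. Exchanging $V$ and $W$ is a measure-preserving automorphism of the algebra of sets that split neither $V$ nor $W$. It therefore preserves common refinements and independence. Consequently, for independent $\mathcal A,\mathcal B\in\mathfrak A_{VW}$,

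$$d(\mathcal A\cdot\mathcal B)=d(\mathcal A)+d(\mathcal B),\qquad \lambda(\mathcal A\cdot\mathcal B)=\lambda(\mathcal A)\lambda(\mathcal B).\tag{4}$$

We begin with the case $n=1$:

$$\lambda(\mathcal A)=1\quad\Longrightarrow\quad d(\mathcal A)=0.\tag{5}$$

If $A_V=A_W$, then $T\mathcal A=\mathcal A$. Otherwise $V$ and $W$ occupy the same fraction of their respective atoms. Let $B$ be the union of $V$, $W$ and that same fraction of every other atom. Then $\mathcal B=\langle B,\Omega\setminus B\rangle$ is independent of $\mathcal A$. The exchange fixes $\mathcal B$, because $V\cup W\subset B$. It also fixes $\mathcal A\cdot\mathcal B$, because $V$ and $W$ are atoms of this partition. So (4) gives $d(\mathcal A)=0$.

For general $n\ge1$, put $\lambda_i=\lambda(\mathcal A_i)$ and $\varepsilon=\prod_i(1+\lambda_i)^{-1}$. Let $\mathcal D\in\mathfrak A_{VW}$ be the common refinement of the $\mathcal A_i$, and assume first that

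$$P(V)\le\varepsilon\min\{P(D_V),P(D_W)\}.\tag{6}$$

Cut every atom $D$ of $\mathcal D$ into pieces $D(e)$, $e\in\{0,1\}^n$, with

$$P(D(e))=P(D)\prod_i\frac{\lambda_i^{e_i}}{1+\lambda_i}.$$

Since $\prod_i\lambda_i=1$, both $D(1,\dots,1)$ and $D(0,\dots,0)$ have measure $\varepsilon P(D)$. By (6) we can make the cuts so that $V\subset D_V(1,\dots,1)$ and $W\subset D_W(0,\dots,0)$, whether or not $D_V=D_W$.

Let $\mathcal C_i$ be the two-atom partition that groups the pieces according to $e_i$. Then $\mathcal D,\mathcal C_1,\dots,\mathcal C_n$ are mutually independent and $\lambda(\mathcal C_i)=1/\lambda_i$. Hence $\lambda$ equals $1$ on each $\mathcal A_i\cdot\mathcal C_i$ and on $\mathcal C_1\cdots\mathcal C_n$. By (4) and (5),

$$\sum_i d(\mathcal A_i)=-\sum_i d(\mathcal C_i)=-d(\mathcal C_1\cdots\mathcal C_n)=0.$$

To remove (6), take an integer $N\ge1/\varepsilon$ and cut $V$ and $W$ into pieces $V_1,\dots,V_N$ and $W_1,\dots,W_N$ of equal measure. Carry out $T$ on $\mathcal A_1,\dots,\mathcal A_n$ and $\mathcal D$ in $N$ steps, exchanging $V_k$ and $W_k$ at step $k$. Before that step, $V_k$ and $W_k$ have not moved, and the atoms containing them have their original measures. Thus the ratios at step $k$ are still $\lambda_1,\dots,\lambda_n$, and (6) holds for this step because

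$$P(V_k)\le\varepsilon P(V)\le\varepsilon\min\{P(D_V),P(D_W)\}.$$

By the case already proved, no step changes the sum of the values of $I$ on the $n$ partitions. □

Both lemmas are now established, and Theorem 1 follows. □

The quantity $\Delta$, from which the earlier proof starts, can now be read off from Theorem 1 and (2).

**Remark 1.** *For disjoint $V,W$ of equal positive measure and $\mathcal A\in\mathfrak A_{VW}$,*

$$I(T_{VW}\mathcal A)-I(\mathcal A)=\big(\mathfrak m(W)-\mathfrak m(V)\big)\big(\log\lambda_{VW}(\mathcal A)\big).$$

The proofs of the two lemmas only add and subtract values of $I$, which permits a slight generalisation.

**Remark 2.** *Theorem 1 remains true for $I$ with values in any abelian group $E$. In that case $H$ takes values in $E$ and $\mathfrak m$ in $\mathrm{Hom}(\mathbb R,E)$.*

Only the extension of $\Phi$ needs a new argument. By (2) and the chains in the proof of Lemma 1, every element of $G$ is a sum of functions $t(1_W-1_V)$, with $t\in\mathbb R$ and $V,W$ disjoint of equal positive measure. Conversely, every such function lies in $G$. Indeed, after subdividing, we may assume that $V$ and $W$ are so small that some two-atom partition in $\mathfrak A_{VW}$ has $\lambda_{VW}=2^t$, and then (2) applies. Hence $G$ is a linear subspace of $S$, and $\Phi$ extends by zero on a linear complement.
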